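# Debiased Inference for Multiple Compositional Data in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

This paper shows that efficient confidence regions for all groups in a sparse compositional regression can be computed in fewer operations than the sample covariance matrix has entries. Their coverage requires no condition on the design. A reduction from the light bulb problem gives a matching barrier for every method that improves on the accuracy of the plain lasso.

## 1 Rationale for debiasing without the covariance matrix

In this section, we describe the model, the available methods, and the two main results. The $p$ variables form $r$ compositions, each with at least two parts. Let $\mathbf C$ be the $p\times r$ membership matrix and $\mathbf P$ the orthogonal projection onto its column space. The $n\times p$ matrix of centered log-ratios is $\mathbf X$, so $\mathbf X\mathbf P=\mathbf 0$. The model of Lee and Jung is

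$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon,\qquad \mathbf C^T\boldsymbol\beta^*=\mathbf 0,\qquad \boldsymbol\epsilon\mid\mathbf X\sim N(\mathbf 0,\sigma^2\mathbf I_n). \tag{1}$$

The variables are also partitioned into $M$ groups of size at most $m$, none of which contains a whole composition. The aim is a confidence region for $\boldsymbol\beta^*_G$ for every group $G$. Write $\widehat{\boldsymbol\Sigma}=\mathbf X^T\mathbf X/n$. Three approaches are in use:

- Solving one convex program per variable or group (Zhang and Zhang, 2014, van de Geer et al., 2014, Javanmard and Montanari, 2014, Mitra and Zhang, 2016, Shi et al., 2016, Lee and Jung). The regions have diameter of order $n^{-1/2}$. Even one gradient step on all $p$ programs costs order $np^2$.

- Using a known covariance, or assuming uncorrelated covariates (Bellec and Zhang, 2023, Banerjee et al., 2025). The correction is then explicit, but unknown correlations are not covered.

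- Omitting the correction. Gradient methods reach the accuracy of the lasso in a logarithmic number of passes over the data (Agarwal et al., 2012). With $s$ nonzero coefficients, the resulting guarantee for a single coefficient is only of order $\sqrt{s\log p/n}$.

Lee and Jung point out two drawbacks of the first approach. Their precision matrix step costs $O(p^4)$ and dominates the computation (their Section S2.7). Their restricted eigenvalue condition has to be assumed, since they cannot check it (their Section S2.1). We address both with one algorithm.

Fix $\varepsilon\in(0,1/2)$, $m\ge1$ and $K\ge4$, and let $p\to\infty$ with

$$p^{\varepsilon}\le n\le p,\qquad 4\le s\le n^{1/2-\varepsilon},\qquad \|\boldsymbol\beta^*\|_0\le s,\qquad \|\boldsymbol\beta^*\|_1\le\sigma p^K. \tag{2}$$

The bounds in (2) are known, and $\sigma$ is not. We call a random design *standard* if:

- its rows are independent and identically distributed, centered, and have sub-Gaussian norm at most $K$; and
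- their unknown covariance $\boldsymbol\Sigma$ has eigenvalues in $[2/K,K/2]$ on $\mathrm{null}(\mathbf C^T)$.

Neither $\boldsymbol\Sigma$ nor its pseudoinverse $\boldsymbol\Theta$ is assumed sparse.

An arithmetic operation, a comparison, an elementary function evaluation, and a scalar random draw each have unit cost. Let $\omega$ be any exponent for which two $N\times N$ matrices can be multiplied in $N^{\omega+o(1)}$ operations. One may take $\omega=2.372$ (Vassilevska Williams et al., 2024).

### 1.1 All confidence regions in subquadratic time

Our randomized algorithm either abstains or returns an estimate $\hat{\boldsymbol\beta}^d$, a noise level $\hat\sigma$, and a matrix $\widehat{\mathbf V}_G$ for every group. Define

$$\mathcal C_G(\alpha)=\left\{\mathbf x: n(\hat{\boldsymbol\beta}^d_G-\mathbf x)^T\widehat{\mathbf V}_G^{-1}(\hat{\boldsymbol\beta}^d_G-\mathbf x)\le\hat\sigma^2\chi^2_{|G|,1-\alpha}\right\}.$$

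If the algorithm abstains, $\mathcal C_G(\alpha)$ is the whole space.

**Theorem 1.** *Assume (1) and (2), and fix $\alpha\in(0,1)$. The algorithm of Section 2.2 has the following properties.*

*(a) Validity for every design. Uniformly over all fixed $\mathbf X$, all $(\boldsymbol\beta^*,\sigma)$ and all $G$,*

$$\mathbb P\{\boldsymbol\beta_G^*\in\mathcal C_G(\alpha)\}\ge1-\alpha-o(1).$$

*The $M$ regions $\mathcal C_G(\alpha/M)$ cover simultaneously with probability at least $1-\alpha-o(1)$.*

*(b) Efficiency. For a standard design, with probability $1-o(1)$, the algorithm does not abstain and*

$$\widehat{\mathbf V}_G\preceq\boldsymbol\Theta_{G,G}+o(1)\mathbf I\quad\text{for all }G.$$

*(c) Cost. Up to a factor $p^{o(1)}$, each of the following bounds on the total number of operations is attained by a suitable tuning:*

1. *$np+p^2s^2$, using ordinary matrix multiplication.*
2. *$np+p^{2-\delta}$ for some $\delta=\delta(\varepsilon)>0$, if $s\le p^{0.16}$.*
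3. *$np+(ps^t)^{2\omega/3}$, for any fixed even $t\ge2$ with $s^t\le p^{1/2-\varepsilon}$ and $ps^t\le n^{(3/2-\varepsilon)t}$.*

*In particular, if $s=p^{o(1)}$, the cost is*

$$p^{o(1)}\left(np+p^{2\omega/3}\right),\qquad\text{where }2\omega/3<1.582\text{ for }\omega=2.372. \tag{3}$$

The benchmark in (b) is the asymptotic variance of the debiased estimator that uses the true $\boldsymbol\Theta$. By (3), when $s=p^{o(1)}$ and $n\ge p^{0.582}$, all the regions together take almost linear time in the size of the data. Strassen's multiplication already gives the exponent $1.872$ in (3).

### 1.2 Debiasing and the light bulb problem

In the light bulb problem (L. Valiant, 1988), one may draw independent samples of two lists of $N$ uniform random signs. All signs are independent, except that one unknown member of the first list has correlation $\gamma>0$ with one unknown member of the second. The task is to find this pair.

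G. Valiant (2015) obtained an exponent below two that does not depend on $\gamma$. To our knowledge, the best running time valid for every fixed $\gamma$ is $N^{2\omega/3+o(1)}$ (Karppa et al., 2018, Alman, 2019, Alman and Zhang, 2023).

**Theorem 2.** *Fix the compositions and groups, assume (2), and let $\psi_n=o(\sqrt{s\log p/n})$. Suppose an algorithm selects a set of groups in at most $T$ operations. Suppose also that, for every standard Gaussian design, every $\boldsymbol\beta^*$, every $\sigma^2\in[1/2,1]$ and each $G$,*

$$\mathbb P(G\text{ is selected})\le\tfrac13\ \text{ if }\boldsymbol\beta_G^*=\mathbf 0,\qquad \mathbb P(G\text{ is selected})\ge\tfrac23\ \text{ if }\|\boldsymbol\beta^*_G\|_2\ge\psi_n.$$

*Then, for all fixed $\gamma\in(0,1)$ and $\delta>0$, the light bulb problem with $N=p^{1-o(1)}/s$ can be solved with probability $1-o(1)$ in an expected $O\{(T+np^{1+\delta})\log p\}$ operations.*

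Valid 95% regions of diameter less than $\psi_n$ provide such an algorithm. For $s=p^{o(1)}$, we therefore have the following picture:

- The accuracy $\sqrt{s\log p/n}$ of the lasso costs about $np$.
- Improving it by any diverging factor is at least as hard as the light bulb problem.
- Full efficiency costs no more than reading the data and running the best known light bulb algorithm.

Theorem 2 is a reduction, not an unconditional lower bound, and it does not match Theorem 1 when $s$ is a power of $p$. The operation counts are asymptotic, and we make no claim about speed at practical sample sizes. Both theorems also hold for ordinary sparse regression, with $\mathbf P=\mathbf 0$.

Several tools are borrowed. Tensor powers combined with fast matrix multiplication come from the light bulb papers above, and Bresler (2015) noted their relevance to learning graphical models. Signed hashing is from Charikar et al. (2004), and truncated power iterations appear in Spielman and Teng (2013). Juditsky and Nemirovski (2011) used an entrywise approximate inverse both as a checkable certificate and in an iterative estimator. Our reduction uses Gaussian cloning (Brennan et al., 2018) and alternatives resembling those of Cai and Guo (2017). Xie and Huang (2026) study a different barrier, between polynomial and superpolynomial time for a single functional.

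The new steps are the following.

- Lemma 3 builds the debiasing matrix from $O(\log p)$ rounds of entrywise approximate products.
- Lemma 4 restores efficiency by averaging over scales.
- Lemma 2 finds $p^{1+o(1)}$ correlated pairs at the price of one, and is reliable on arbitrary inputs. At the same block size, the bound of Karppa et al. (2018) would contain a term $p^{5/3}$.
- The reduction constructs a sparse regression on the hidden pair without knowing the pair, with almost no increase in dimension when $s=p^{o(1)}$.

## 2 Proofs and Technical Details

We write $[p]=\{1,\ldots,p\}$, $\mathbf e_j$ for the $j$th coordinate vector, and $|\mathbf A|_\infty$ for the largest absolute entry of a matrix. Implied constants depend only on quantities declared fixed, and $p$ is taken sufficiently large.

The algorithm has two tuning parameters: a fixed $t\in\{1,2,4,6,\ldots\}$ and an integer $k$ such that, for some fixed $c>0$,

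$$s^2p^{c}\le k\le np^{-c},\qquad k^t\le p. \tag{4}$$

They are chosen in Section 2.4.

### 2.1 On the role of the eigenvalue condition

Put $\mathbf A=\widehat{\boldsymbol\Sigma}+\mathbf P$. Adding $\mathbf P$ removes the degeneracy caused by centering the log-ratios, and the constraint gives $\mathbf A\boldsymbol\beta^*=\widehat{\boldsymbol\Sigma}\boldsymbol\beta^*$. Call $\mathbf X$ *regular* if

$$K^{-1}\|\mathbf v\|_2^2\le\mathbf v^T\mathbf A\mathbf v\le K\|\mathbf v\|_2^2\qquad\text{whenever }\|\mathbf v\|_0\le2k. \tag{5}$$

For a standard design, the covariance bound in Vershynin (2012, Remark 5.40) and a union bound over supports show that, with probability $1-o(1)$,

$$\sup_{\|\mathbf v\|_0\le2k,\ \|\mathbf v\|_2=1}|\mathbf v^T(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf v|=O\left(\sqrt{k\log p/n}\right)=o(1). \tag{6}$$

The eigenvalues of $\boldsymbol\Sigma+\mathbf P$ lie in $[2/K,K/2]$, so (6) implies (5).

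We never verify (5), and coverage does not depend on it. It is used only to show that the algorithm does not abstain and that the regions are short.

### 2.2 Proof of Theorem 1(a) and (b)

Four lemmas are needed.

**Lemma 1.** *(Ailon and Chazelle, 2009) For $\eta\in(0,1)$ there is a random linear map $\Pi:\mathbb R^n\to\mathbb R^d$, with $d\asymp\eta^{-2}\log^3p$, that can be applied in $O(n\log n+d)$ operations. For any fixed $\mathbf u,\mathbf v$, with probability at least $1-p^{-10}$,*

$$|\langle\Pi\mathbf u,\Pi\mathbf v\rangle-\langle\mathbf u,\mathbf v\rangle|\le\eta\|\mathbf u\|_2\|\mathbf v\|_2.$$

This version follows from two applications of Hoeffding's inequality. Random signs followed by a Walsh–Hadamard transform make every coordinate of a unit vector $O(\sqrt{\log p/n})$. One then samples $d$ coordinates and rescales. We call $\Pi$ a sketch of accuracy $\eta$.

The next lemma multiplies $\mathbf A$ by $p$ sparse vectors at once. Its cost is computed in Section 2.4.

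**Lemma 2.** *Let $\rho=s^{-1}p^{-o(1)}\le1$, and let $\mathbf z_1,\ldots,\mathbf z_p\in\mathbb R^p$ satisfy $\|\mathbf z_j\|_2\le1$ and $\|\mathbf z_j\|_0\le\rho^{-2}$. There is a procedure that either abstains or returns $\mathbf w_1,\ldots,\mathbf w_p$ in sparse form. For every $\mathbf X$, with probability at least $1-p^{-2}$:*

*(i) if it does not abstain, then $\max_j\|\mathbf w_j-\mathbf A\mathbf z_j/K\|_\infty\le\rho$ and $\max_i\widehat\Sigma_{ii}\le4K$;*

*(ii) if $\mathbf X$ is regular, it does not abstain.*

*Proof of Lemma 2.* The vector $\mathbf P\mathbf z_j/K$ is constant on each composition and has norm at most one. Its entries exceeding $\rho/2$ in absolute value can therefore be listed in $\rho^{-2}p^{o(1)}$ operations. It remains to approximate, within $\rho/2$, the numbers

$$R_{ji}=\langle\mathbf B\mathbf z_j,\mathbf B\mathbf e_i\rangle,\qquad \mathbf B=\mathbf X/\sqrt{nK}.$$

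Set

$$\tau=k^{-1/2},\qquad\lambda=\rho/4,\qquad g=\left\lfloor\tfrac1{12}\left(\lambda/2\tau\right)^t\right\rfloor,\qquad b=\lceil p/g\rceil.$$

By (4), $\tau\le\lambda$ and $1\le g\le k^{t/2}$.

*Sketching.* Take a sketch of accuracy $\tau/4$, and compute $\mathbf v_i=\Pi\mathbf B\mathbf e_i$ and $\mathbf u_j=\Pi\mathbf B\mathbf z_j$. Abstain if any of these vectors has norm above $3/2$.

Condition on the conclusion of Lemma 1 for all the norms and inner products involved. If we have not abstained, then $\|\mathbf B\mathbf e_i\|_2\le2$ and $\|\mathbf B\mathbf z_j\|_2\le2$. Hence $\widehat\Sigma_{ii}\le4K$, and $\widehat R_{ji}=\langle\mathbf u_j,\mathbf v_i\rangle$ satisfies $|\widehat R_{ji}-R_{ji}|\le\tau$. A regular design causes no abstention at this stage.

*A test.* Split $[p]$ into $b$ blocks of size at most $g$. Let $\mathcal Q$ be either this partition or the partition into singletons. Give each cell of $\mathcal Q$ an independent uniform label in $[b]$, and let each index inherit the label of its cell. Draw independent uniform signs $\xi_j,\xi_i'$. For a block $I$ and a cell $Q\in\mathcal Q$, put

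$$W(I,Q)=\sum_{j\in I}\ \sum_{i:\ \mathrm{label}(i)=\mathrm{label}(Q)}\xi_j\xi_i'\widehat R_{ji}^{\,t}. \tag{7}$$

Repeat this independently a large constant times $\log p$ times. Say that $(I,Q)$ *passes* if $|W(I,Q)|\ge\lambda^t$ in at least one eighth of the repetitions.

*The search.* For each block $I$, proceed as follows.

1. List the blocks $Q$ for which $(I,Q)$ passes.
2. Among the indices $i$ in those blocks, list those for which $(I,\{i\})$ passes.
3. For each listed $i$ and each $j\in I$, estimate $R_{ji}$ using a second sketch, of accuracy $\rho/8$.

Abstain as soon as a list has more than $120g/\lambda^2$ members. Estimate all remaining entries by zero.

*Proof of (i).* Suppose $|\widehat R_{ji}|\ge\lambda$ for some $j\in I$ and $i\in Q$. Write

$$W(I,Q)=\xi_j\left(\xi_i'\widehat R_{ji}^{\,t}+U\right)+U',$$

where $U$ involves neither $\xi_j$ nor $\xi'_i$, and $U'$ does not involve $\xi_j$. With probability at least $1/2$ over $\xi_i'$, the bracket has absolute value at least $\lambda^t$. Given this, the same holds for $W(I,Q)$ with probability at least $1/2$ over $\xi_j$.

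By Hoeffding's inequality, $(I,Q)$ passes except with probability $p^{-10}$. After a union bound, every entry with $|\widehat R_{ji}|\ge\lambda$ reaches step 3. All estimates made there have error at most $4\rho/8$. The entries estimated by zero satisfy $|R_{ji}|\le\lambda+\tau\le\rho/2$.

*Proof of (ii).* By (5), any $k$ entries in one row of $R$ have squared sum at most one. Thus fewer than $k$ entries in that row exceed $\tau$ in absolute value. Call $\widehat R_{ji}$ *large* if $|\widehat R_{ji}|>2\tau$. A large entry has $|R_{ji}|>\tau$ and $|\widehat R_{ji}|\le2|R_{ji}|$, so

$$\sum_{i:\ \widehat R_{ji}\text{ large}}\widehat R_{ji}^{\,2}\le4\qquad\text{for every }j. \tag{8}$$

Let $E(I,Q)=\sum_{j\in I,\,i\in Q}\widehat R_{ji}^{\,2t}$. Using (8) and $k^t\le p$,

$$\frac{E(I,[p])}{b}\le\frac gb\left\{4^t+p(2\tau)^{2t}\right\}\le2g^2(2\tau)^{2t}\le\frac{\lambda^{2t}}{72}.$$

Moreover, $\mathbb E\,W(I,Q)^2\le E(I,Q)+E(I,[p])/b$. If $E(I,Q)\le\lambda^{2t}/24$, Markov's inequality gives $\mathbb P(|W(I,Q)|\ge\lambda^t)\le1/18$. By Hoeffding's inequality and a union bound, no such pair passes, except with probability $O(p^{-8})$.

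Now suppose $E(I,Q)>\lambda^{2t}/24$. The entries that are not large contribute at most $g^2(2\tau)^{2t}\le\lambda^{2t}/144$. The large entries therefore contribute at least $\lambda^{2t}/30$, and so their squares sum to at least $\lambda^2/30$. By (8), each $I$ has at most $120g/\lambda^2$ such cells in either partition. Hence no list is too long. □

We now construct an approximate inverse. Let $\mathcal S_{2\rho}$ denote coordinatewise soft thresholding at $2\rho$, and put $L=\lceil K^2\log p\rceil$. Starting from $\mathbf z_j^{(0)}=\mathbf e_j$, iterate

$$\mathbf z_j^{(l+1)}=\mathcal S_{2\rho}\left(\mathbf z_j^{(l)}-\mathbf w_j^{(l)}\right),\qquad l=0,\ldots,L-1. \tag{9}$$

In each round, the $\mathbf w_j^{(l)}$ come from one call to Lemma 2 with fresh randomness. Abstain if that call abstains, if an iterate violates the input conditions of Lemma 2, or if some $\mathbf z_j^{(L)}\ne\mathbf 0$. Otherwise set

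$$\boldsymbol\theta_j(\rho)=K^{-1}\sum_{l<L}\mathbf z_j^{(l)}.$$

**Lemma 3.** *Suppose the conclusions of Lemma 2 hold in every round. If the construction does not abstain, then*

$$\|\mathbf A\boldsymbol\theta_j(\rho)-\mathbf e_j\|_\infty\le3L\rho,\qquad\|\boldsymbol\theta_j(\rho)\|_0\le L\rho^{-2}. \tag{10}$$

*If $\mathbf X$ is regular, the construction does not abstain, and*

$$\|\boldsymbol\theta_j(\rho)\|_2\le K,\qquad\|\boldsymbol\theta_j(\rho)\|_1\le K/\rho,\qquad\boldsymbol\theta_j(\rho)^T\mathbf A\boldsymbol\theta_j(\rho)\le K^3. \tag{11}$$

*Proof of Lemma 3.* Drop the index $j$ and put $\mathbf x^{(l)}=(\mathbf I-\mathbf A/K)\mathbf z^{(l)}$. By (9),

$$\|\mathbf z^{(l+1)}-\mathbf x^{(l)}\|_\infty\le3\rho,\qquad|z_i^{(l+1)}|\le(|x_i^{(l)}|-\rho)_+. \tag{12}$$

Since $\mathbf z^{(L)}=\mathbf 0$, telescoping gives

$$\mathbf A\boldsymbol\theta(\rho)-\mathbf z^{(0)}=\sum_{l<L}(\mathbf z^{(l+1)}-\mathbf x^{(l)}).$$

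This proves (10).

Under (5), every principal submatrix of $\mathbf I-\mathbf A/K$ of order at most $2k$ has spectral norm at most $1-K^{-2}$. Suppose inductively that $\mathbf z^{(l)}$ satisfies the input conditions. As $\rho^{-2}+1\le k$, any $k$ coordinates of $\mathbf x^{(l)}$ have Euclidean norm at most $(1-K^{-2})\|\mathbf z^{(l)}\|_2\le1$. Hence at most $\rho^{-2}$ coordinates exceed $\rho$ in absolute value. By (12),

$$\|\mathbf z^{(l+1)}\|_0\le\rho^{-2},\qquad\|\mathbf z^{(l+1)}\|_2\le(1-K^{-2})\|\mathbf z^{(l)}\|_2.$$

Also $\|\mathbf x^{(L-1)}\|_\infty\le(1-K^{-2})^L\le1/p\le\rho$, so $\mathbf z^{(L)}=\mathbf 0$.

Finally, $\|\mathbf z^{(l)}\|_1\le\|\mathbf z^{(l)}\|_2/\rho$ and $\|\mathbf A^{1/2}\mathbf z^{(l)}\|_2\le\sqrt K\|\mathbf z^{(l)}\|_2$. Summing the geometric series proves (11). □

A single threshold controls the variance only up to a constant. To remove the constant, let

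$$J=\lceil\sqrt{\log p}\,\rceil,\qquad\rho_a=s^{-1}(\log p)^{-2a-1},\qquad\boldsymbol\theta_j=\frac1J\sum_{a=1}^J\boldsymbol\theta_j(\rho_a).$$

Every $\rho_a$ equals $s^{-1}p^{-o(1)}$. Let $\widehat{\boldsymbol\Theta}$ have rows $\boldsymbol\theta_j^T$, and write $\mathbf V=\widehat{\boldsymbol\Theta}\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\Theta}^T$. Absent abstention, (10) gives

$$|\widehat{\boldsymbol\Theta}\mathbf A-\mathbf I|_\infty\le\mu:=3L\rho_1=O\left(s^{-1}\log^{-2}p\right). \tag{13}$$

**Lemma 4.** *For a standard design, if (6), (10) and (11) hold, then $\mathbf V_{G,G}\preceq\boldsymbol\Theta_{G,G}+o(1)\mathbf I$ uniformly in $G$.*

*Proof of Lemma 4.* Fix a unit vector $\mathbf c$ supported on $G$, and define

$$\boldsymbol\phi_a=\sum_{j\in G}c_j\boldsymbol\theta_j(\rho_a),\qquad v_a=\mathbf c^T\boldsymbol\phi_a,\qquad\nu=\mathbf c^T(\boldsymbol\Sigma+\mathbf P)^{-1}\mathbf c.$$

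By (11), the quantities $|v_a|$, $\|\boldsymbol\phi_a\|_2$ and $\boldsymbol\phi_a^T\mathbf A\boldsymbol\phi_a$ are $O(1)$. For $a<a'$,

$$|\boldsymbol\phi_a^T\mathbf A\boldsymbol\phi_{a'}-v_a|\le\|\boldsymbol\phi_a\|_1\|\mathbf A\boldsymbol\phi_{a'}-\mathbf c\|_\infty=O(L\rho_{a'}/\rho_a)=o(1). \tag{14}$$

Any average $\boldsymbol\phi$ of the $\boldsymbol\phi_a$ has at most $mJL\rho_J^{-2}\le k$ nonzero coordinates. By (6),

$$2\mathbf c^T\boldsymbol\phi-\boldsymbol\phi^T\mathbf A\boldsymbol\phi=2\mathbf c^T\boldsymbol\phi-\boldsymbol\phi^T(\boldsymbol\Sigma+\mathbf P)\boldsymbol\phi+o(1)\le\nu+o(1). \tag{15}$$

Put $\eta=J^{-1/3}$, and sort the $v_a$ into $O(1/\eta)$ intervals of length $\eta$. Let $F$ be the set of scales assigned to $[v,v+\eta)$, and let $\boldsymbol\phi$ be the average over $F$. Then $\mathbf c^T\boldsymbol\phi\ge v$, while (14) gives

$$\boldsymbol\phi^T\mathbf A\boldsymbol\phi\le v+\eta+O(1/|F|)+o(1).$$

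If $|F|\ge1/\eta$, (15) forces $v\le\nu+o(1)$. The other intervals contain only $O(\eta^{-2})=o(J)$ scales. Thus $v_a\le\nu+o(1)$ for all but $o(J)$ values of $a$. Applying (14) to the average $\bar{\boldsymbol\phi}$ over all scales yields

$$\bar{\boldsymbol\phi}^T\mathbf A\bar{\boldsymbol\phi}\le\nu+o(1)=\mathbf c^T\boldsymbol\Theta\mathbf c+\mathbf c^T\mathbf P\mathbf c+o(1).$$

It remains to subtract the contribution of $\mathbf P$. Since $\mathbf P\mathbf A=\mathbf P$ and $\|\mathbf P\mathbf c\|_1\le\|\mathbf c\|_1$, (13) gives $\mathbf c^T\mathbf P\bar{\boldsymbol\phi}=\mathbf c^T\mathbf P\mathbf c+O(\mu)$. Therefore

$$\bar{\boldsymbol\phi}^T\mathbf P\bar{\boldsymbol\phi}\ge2\mathbf c^T\mathbf P\bar{\boldsymbol\phi}-\mathbf c^T\mathbf P\mathbf c=\mathbf c^T\mathbf P\mathbf c+o(1).$$

We conclude that $\mathbf c^T\mathbf V\mathbf c=\bar{\boldsymbol\phi}^T(\mathbf A-\mathbf P)\bar{\boldsymbol\phi}\le\mathbf c^T\boldsymbol\Theta\mathbf c+o(1)$. All the error terms are uniform in $\mathbf c$ and $G$. □

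The full algorithm has three steps.

**Step 1.** Construct $\widehat{\boldsymbol\Theta}$ as above.

**Step 2.** With a fresh sketch of accuracy $\log^{-2}p$, set

$$(\widehat{\mathbf V}_G)_{ij}=\langle\Pi\mathbf X\boldsymbol\theta_i,\Pi\mathbf X\boldsymbol\theta_j\rangle/n,\qquad i,j\in G.$$

Abstain if a diagonal entry exceeds $2K^3$.

**Step 3.** Let $\mathcal H_s$ retain the $s$ largest coordinates in absolute value, and define

$$\mathcal D(\boldsymbol\beta)=\boldsymbol\beta+\widehat{\boldsymbol\Theta}(\mathbf X^T\mathbf y/n-\mathbf A\boldsymbol\beta).$$

Apply $\mathcal H_s\circ\mathcal D$ to the zero vector $\lceil\log^2p\rceil$ times, and call the result $\hat{\boldsymbol\beta}$. Return $\hat{\boldsymbol\beta}^d=\mathcal D(\hat{\boldsymbol\beta})$ and $\hat\sigma=\|\mathbf y-\mathbf X\hat{\boldsymbol\beta}\|_2/\sqrt n$.

*Proof of Theorem 1(a) and (b).* There are at most $JL$ calls to Lemma 2. With probability $1-o(1)$, all their conclusions hold, as does the sketch bound in Step 2. Part (b) then follows from (6) and Lemmas 3 and 4. In particular, $V_{jj}\le K^3$ rules out abstention in Step 2.

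For (a), let $\mathbf X$ be arbitrary. Steps 1 and 2 do not use $\mathbf y$. We may therefore condition on their outcome, and assume that the above conclusions hold and that the algorithm has not abstained. Then (13) holds, $\widehat\Sigma_{jj}\le4K$, $V_{jj}\le3K^3$, and

$$|\widehat{\mathbf V}_G-\mathbf V_{G,G}|_\infty=O(\log^{-2}p). \tag{16}$$

We first bound $\mathbf V_{G,G}$ from below. Let $\mathbf c$ be a unit vector supported on $G$. Every composition has a part outside $G$, so there is $\tilde{\mathbf c}\in\mathrm{null}(\mathbf C^T)$ with $\tilde{\mathbf c}_G=\mathbf c_G$ and $\|\tilde{\mathbf c}\|_1\le2\sqrt m$. By (13) and the Cauchy–Schwarz inequality,

$$1-2m\mu\le\mathbf c^T\widehat{\boldsymbol\Theta}\widehat{\boldsymbol\Sigma}\tilde{\mathbf c}\le(\mathbf c^T\mathbf V\mathbf c)^{1/2}(16Km)^{1/2}. \tag{17}$$

Next, put $\boldsymbol\zeta=\widehat{\boldsymbol\Theta}\mathbf X^T\boldsymbol\epsilon/n\sim N(\mathbf 0,\sigma^2\mathbf V/n)$. With probability $1-O(1/p)$, we have $\|\boldsymbol\zeta\|_\infty=O(\sigma\sqrt{\log p/n})$. For every $\boldsymbol\beta$,

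$$\mathcal D(\boldsymbol\beta)-\boldsymbol\beta^*=\boldsymbol\zeta+(\mathbf I-\widehat{\boldsymbol\Theta}\mathbf A)(\boldsymbol\beta-\boldsymbol\beta^*). \tag{18}$$

We also have $\|\mathcal H_s(\mathbf x)-\boldsymbol\beta^*\|_1\le3s\|\mathbf x-\boldsymbol\beta^*\|_\infty$. Indeed, a nonzero coefficient is discarded only if some null coordinate is retained. Its absolute value is then at most $2\|\mathbf x-\boldsymbol\beta^*\|_\infty$.

Each iteration in Step 3 thus changes an $\ell_1$ error $e$ into at most $3s\|\boldsymbol\zeta\|_\infty+3s\mu e$. Since $s\mu=o(1)$ and the initial error is at most $\sigma p^K$,

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1=O\left(\sigma s\sqrt{\log p/n}\right).$$

Substitution in (18) gives

$$\sqrt n(\hat{\boldsymbol\beta}^d-\boldsymbol\beta^*)=\sqrt n\,\boldsymbol\zeta+\Delta,\qquad\|\Delta\|_\infty=O(\sigma\log^{-3/2}p). \tag{19}$$

Furthermore, $|\hat\sigma-\|\boldsymbol\epsilon\|_2/\sqrt n|\le2\sqrt K\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|_1$. By (2) and chi-squared concentration, $\hat\sigma/\sigma=1+O(\log^{-2}p)$ with probability $1-o(1)$.

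Now combine this with (16), (17) and (19). Evaluated at $\boldsymbol\beta_G^*$, the square root of the studentized statistic differs by $O(\log^{-3/2}p)$ from

$$\sqrt n\,\|\mathbf V_{G,G}^{-1/2}\boldsymbol\zeta_G\|_2/\sigma\sim\chi_{|G|},$$

simultaneously for all $G$. The hazard rate of $\chi_{|G|}$ at $x$ is $O(1+x)$, and the critical values at levels $\alpha$ and $\alpha/M$ are $O(\sqrt{\log p})$. The shift therefore changes either tail probability by a factor $1+o(1)$. This proves the first claim in (a), and a union bound proves the second. □

### 2.3 Proof of Theorem 2

We first convert signs into Gaussian variables at small cost. The following is the Edgeworth expansion in total variation, in the case where all correction terms vanish.

**Lemma 5.** *(Bhattacharya and Ranga Rao, 1976, Theorem 19.5) Suppose a centered random vector has a density and a nonsingular covariance. Suppose its moments up to order $D\ge3$ are finite and agree with those of the corresponding normal law. Then the normalized sum of $B$ independent copies is within $o(B^{-(D-2)/2})$ of that law in total variation.*

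**Lemma 6.** *Fix $\gamma\in(0,1)$ and $\delta>0$. There is a constant $\gamma'\in(0,1/2]$ with the following property. In an expected $O(Nnp^\delta)$ operations, light bulb samples can be converted into vectors $\mathbf u_1,\ldots,\mathbf u_N,\mathbf w_1,\ldots,\mathbf w_N\in\mathbb R^n$. Up to $o(1)$ in total variation, these are $n$ independent samples of jointly Gaussian standard normal variables. The hidden pair has correlation $\gamma'$, and all other correlations are zero.*

*Proof of Lemma 6.* Take $D=2+\lceil2/\delta\rceil$. Let $\varphi$ be the standard normal density, and let $h_0,\ldots,h_D$ be its orthonormal Hermite polynomials. They are linearly independent on $[-1,1]$. Hence there are polynomials truncated to this interval, $f_1,\ldots,f_D$, with

$$\int f_lh_i\varphi=\mathbf 1\{i=l\},\qquad0\le i\le D.$$

Given $D$ signs $b_1,\ldots,b_D$ from one bulb, draw $x$ from the density

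$$\varphi(x)\left\{1+\sum_{l=1}^D\kappa^l\,b_1\cdots b_l\,f_l(x)\right\}.$$

Here $\kappa\in(0,1/2]$ is a constant small enough that the expression in braces lies in $[0,2]$. Rejection sampling takes constant expected time.

Averaging over the signs shows that $x$ is exactly standard normal. Also, $\mathbb E\{h_i(x)\mid b\}=\kappa^ib_1\cdots b_i$. For the hidden pair $(x,x')$, it follows that

$$\mathbb E\,h_i(x)h_{i'}(x')=\mathbf 1\{i=i'\}(\kappa^2\gamma)^i,\qquad0\le i,i'\le D.$$

These are the moments of a normal pair with correlation $\gamma'=\kappa^2\gamma$.

Form each output coordinate as the normalized sum of $\lceil p^\delta\rceil$ independent such draws. By Lemma 5, the error for the hidden pair is $o(1/p)$ per sample, and hence $o(1)$ in total. The other outputs are exactly normal, mutually independent, and independent of the hidden pair. □

*Proof of Theorem 2.* Choose $\eta\to0$ with $\eta\ge(\log p)^{-1/2}$ and $\psi_n=o(\eta\sqrt{s\log p/n})$. Put

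$$q=\lfloor p/3\rfloor,\quad\ell=\lfloor s/2\rfloor-1,\quad\pi=p^{-4\eta},\quad N=\left\lfloor\frac{\pi q}{8\ell}\right\rfloor,\quad a=\eta\sqrt{\frac{\ell\log p}{n}}.$$

Then $N=p^{1-o(1)}/s$, $\pi=o(1)$ and $a=o(1)$. By Lemma 6, we may treat the input as Gaussian, with hidden pair $(\mathbf u_{j^*},\mathbf w_{i^*})$.

*Creating a response.* Draw independent $N(\mathbf 0,\mathbf I_n)$ vectors $\mathbf y$ and $\boldsymbol\xi_{il}$, for $i\in[N]$ and $l\in[\ell]$. Replace each $\mathbf w_i$ by the $\ell$ clones

$$\mathbf w_{il}=\frac{\mathbf w_i+a\mathbf y}{\sqrt\ell}+\boldsymbol\xi_{il}-\frac1\ell\sum_{l'=1}^{\ell}\boldsymbol\xi_{il'}.$$

Given $\mathbf y$, the clones with $i\ne i^*$ are independent with law $F_1=N(a\mathbf y/\sqrt\ell,\mathbf I_n)$. They are also conditionally independent of all the $\mathbf u_j$ and of the clones of $\mathbf w_{i^*}$.

*Making the regression sparse.* At this point every clone is correlated with $\mathbf y$. We add columns that conceal this dependence for all $i\neq i^*$.

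Let $F_0=N(\mathbf 0,\mathbf I_n)$, and let $F_2$ be the probability law proportional to $(F_0-\pi F_1)_+$. It can be sampled by rejection from $F_0$, with acceptance probability at least $1-\pi$. Since $\pi F_1+(F_0-\pi F_1)_+=F_0+(\pi F_1-F_0)_+$,

$$\mathrm{TV}\{\pi F_1+(1-\pi)F_2,\ F_0\}\le\int(\pi F_1-F_0)_+\le F_1\left(\log\frac{dF_1}{dF_0}>4\eta\log p\right).$$

With probability $1-o(1)$, $\|\mathbf y\|_2^2\le2n$. The log-likelihood ratio under $F_1$ is then $N(v/2,v)$, with $v\le2\eta^2\log p$. The last display is therefore at most

$$\exp\left\{-\frac{(3\eta\log p)^2}{4\eta^2\log p}\right\}=p^{-9/4}. \tag{20}$$

Put $q'=q-N-\ell$ and draw $H\sim\mathrm{Binomial}(q',\pi)$. Its mean is at least $4N\ell$, so $H\ge N\ell$ with probability $1-o(1)$. If this fails, select no group. Otherwise, form an $n\times q$ matrix $\mathbf U$ whose first columns are $\mathbf u_1,\ldots,\mathbf u_N$. Its remaining columns are the following, in uniformly random order:

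- all $N\ell$ clones;
- $H-(N-1)\ell$ fresh draws from $F_1$;
- $q'-H$ fresh draws from $F_2$.

This construction does not require knowing $i^*$. Let $S$ be the positions of the $\ell$ clones of $\mathbf w_{i^*}$. Condition on $\mathbf y$, on $S$, and on the columns in $[N]\cup S$. The other $q'$ columns are then independent draws from $\pi F_1+(1-\pi)F_2$, apart from the event $H<N\ell$. By (20), replacing them by independent draws from $F_0$ changes the joint law by $o(1)$.

After this replacement, and given $S$, the rows of $(\mathbf U,\mathbf y)$ are independent and Gaussian. With $\mathbf v=\mathbf 1_S/\sqrt\ell$, a row of $\mathbf U$ has covariance

$$\boldsymbol\Gamma=\mathbf I+\gamma'(\mathbf e_{j^*}\mathbf v^T+\mathbf v\mathbf e_{j^*}^T)+a^2\mathbf v\mathbf v^T,$$

and its covariance with the response is $a\mathbf v$. The eigenvalues of $\boldsymbol\Gamma$ lie in $[1/2,2]$. The regression vector is

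$$\boldsymbol\beta^0=a\boldsymbol\Gamma^{-1}\mathbf v=\frac{a}{1+a^2-\gamma'^2}(\mathbf v-\gamma'\mathbf e_{j^*}). \tag{21}$$

It has $\ell+1$ nonzero entries. The residual is Gaussian and independent of $\mathbf U$, with variance $1-a^2/(1+a^2-\gamma'^2)\in[1/2,1]$.

*Making the data compositional.* Choose $q$ disjoint pairs of variables, each pair within one composition. This is possible because every composition has at least two parts. Give the $j$th pair the log-abundance columns

$$(\mathbf U'_j+\mathbf U_j)/\sqrt2\qquad\text{and}\qquad(\mathbf U_j'-\mathbf U_j)/\sqrt2,$$

where the $\mathbf U_j'$ are fresh standard normal vectors. Give unpaired variables independent standard normal columns. Multiply on the right by $\mathbf I-\mathbf P$ to obtain $\mathbf X$.

Let $\boldsymbol\beta^*$ equal $(\beta^0_j,-\beta_j^0)/\sqrt2$ on the $j$th pair, and zero elsewhere. Then

$$\mathbf C^T\boldsymbol\beta^*=\mathbf 0,\qquad\mathbf X\boldsymbol\beta^*=\mathbf U\boldsymbol\beta^0,\qquad\|\boldsymbol\beta^*\|_0\le s.$$

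The design is standard Gaussian and (2) holds. By (21), both coefficients in pair $j^*$ have absolute value of order $\eta\sqrt{s\log p/n}$, which exceeds $\psi_n$.

*Finding the bulbs.* Run the selection algorithm on $(\mathbf X,\mathbf y)$. A group meeting pair $j^*$ is selected with probability at least $2/3-o(1)$. Any other fixed group is null unless it meets a pair indexed by $S$, which has probability at most $m\ell/(q-N)=o(1)$. It is therefore selected with probability at most $1/3+o(1)$.

Repeat the construction $O(\log p)$ times, with the same pairing and fresh samples. With probability $1-o(1)$, majority vote returns exactly the groups meeting pair $j^*$. This leaves at most $2m$ candidates for $j^*$. Comparing each with every bulb in the second list, on $O(\log p)$ further samples, identifies the hidden pair. Each repetition has expected cost $O(T+np^{1+\delta})$. □

### 2.4 Computation complexity

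In this section, we prove Theorem 1(c). Factors $p^{o(1)}$ are suppressed, so that

$$\rho^{-1}=s,\qquad d=k,\qquad g=(k/s^2)^{t/2},\qquad b=p/g.$$

Let $\mathrm{MM}(x,y,z)$ be the cost of multiplying an $x\times y$ matrix by a $y\times z$ matrix.

**Step 1.** There are $p^{o(1)}$ calls to Lemma 2. In each call, sketching the columns of $\mathbf X$ costs $np$. Forming the $\mathbf u_j$ from these sketches costs $pks^2$.

Every value in (7) is an inner product in dimension $d^t$:

$$W(I,Q)=\left\langle\sum_{j\in I}\xi_j\mathbf u_j^{\otimes t},\ \sum_{i:\ \mathrm{label}(i)=\mathrm{label}(Q)}\xi_i'\mathbf v_i^{\otimes t}\right\rangle.$$

There are $b$ sums of each kind. For $t=1$, they cost $pk$ in total.

For even $t$, split them into at most $3b$ sums of at most $g$ terms. Reshaped as a $d^{t/2}\times d^{t/2}$ matrix, each is the product of a $d^{t/2}\times g$ matrix and a $g\times d^{t/2}$ matrix. Since $g\le d^{t/2}$, it requires $O(d^t/g^2)$ products of $g\times g$ matrices. All the sums therefore cost $bk^tg^{\omega-2}$, including the formation of the factors. Their inner products cost $\mathrm{MM}(b,k^t,b)$.

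The three steps of the search cost $b^2$, $pgs^2$ and $pgs^4$, respectively. The limit on the lists enforces these bounds for every design. Thresholding the output costs at most $pgs^2$.

**Steps 2 and 3.** The matrix $\widehat{\boldsymbol\Theta}$ has at most $ps^2\le np$ nonzero entries, and $\mathbf A$ is applied through $\mathbf X$ and $\mathbf C$. Both steps cost $np$.

The total is

$$np+pks^2+pgs^4+bk^tg^{\omega-2}+\mathrm{MM}(b,k^t,b). \tag{22}$$

**Bounds 1 and 2.** Take $t=1$ and $k=\lceil s^2p^{2\delta}\rceil$, where $\delta=\min(\varepsilon^2/2,10^{-4})$. Condition (4) holds because $s^2\le np^{-2\varepsilon^2}$. Here $g=p^\delta$, and the three middle terms of (22) are at most $pks^2\le p^2s^2$. Ordinary multiplication gives $\mathrm{MM}(b,k,b)=b^2k=p^2s^2$, which proves bound 1.

If $s\le p^{0.16}$, then $k\le b^{0.321}$. In this range $\mathrm{MM}(b,k,b)=b^{2+o(1)}$ (Vassilevska Williams et al., 2024). Since $b^2=p^{2-2\delta}$ and $pks^2\le p^{1.64+2\delta}$, bound 2 follows.

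**Bound 3.** Take $k=\lfloor(ps^t)^{2/(3t)}\rfloor$. The two stated conditions on $t$ imply (4), and

$$b=k^t=(ps^t)^{2/3},\qquad g=p^{1/3}s^{-2t/3}\le b.$$

The last two terms of (22) are at most $b^\omega$. As $t\ge2$, both

$$pks^2=p^{1+2/(3t)}s^{8/3}\qquad\text{and}\qquad pgs^4=p^{4/3}s^{4-2t/3}$$

are at most $(ps^t)^{4/3}\le b^\omega$. This proves bound 3. When $s=p^{o(1)}$, any fixed even $t\ge1/\varepsilon$ meets its conditions, which gives (3). □

## 3 Additional Table

Table 1: Cost and accuracy of inference for all groups when $s=p^{o(1)}$. Accuracy is for standard designs, in units of $\sigma$. Operation counts omit factors $p^{o(1)}$.

| Method | Accuracy per group | Operations | Design condition for validity |
|---|---|---|---|
| Lasso without debiasing | $\sqrt{s\log p/n}$ | $np$ | Restricted eigenvalue |
| Debiased group lasso (Lee and Jung) | $n^{-1/2}$ | $p^4$ | Restricted eigenvalue |
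| Theorem 1, ordinary multiplication | $n^{-1/2}$ | $p^2$ | None |
| Theorem 1, fast multiplication | $n^{-1/2}$ | $np+p^{1.582}$ | None |

## References

Agarwal, A., Negahban, S., and Wainwright, M. J. (2012), "Fast global convergence of gradient methods for high-dimensional statistical recovery," *The Annals of Statistics*, 40, 2452–2482.

Ailon, N. and Chazelle, B. (2009), "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM Journal on Computing*, 39, 302–322.

Alman, J. (2019), "An illuminating algorithm for the light bulb problem," in *Symposium on Simplicity in Algorithms*.

Alman, J. and Zhang, H. (2023), "Generalizations of matrix multiplication can solve the light bulb problem," in *IEEE Symposium on Foundations of Computer Science*.

Banerjee, S., Saunderson, J., Srivastava, R., and Rajwade, A. (2025), "Fast debiasing of the LASSO estimator," arXiv:2502.19825.

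Bellec, P. C. and Zhang, C.-H. (2023), "Debiasing convex regularized estimators and interval estimation in linear models," *The Annals of Statistics*, 51, 391–436.

Bhattacharya, R. N. and Ranga Rao, R. (1976), *Normal Approximation and Asymptotic Expansions*, Wiley.

Brennan, M., Bresler, G., and Huleihel, W. (2018), "Reducibility and computational lower bounds for problems with planted sparse structure," in *Conference on Learning Theory*.

Bresler, G. (2015), "Efficiently learning Ising models on arbitrary graphs," in *ACM Symposium on Theory of Computing*.

Cai, T. T. and Guo, Z. (2017), "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *The Annals of Statistics*, 45, 615–646.

Charikar, M., Chen, K., and Farach-Colton, M. (2004), "Finding frequent items in data streams," *Theoretical Computer Science*, 312, 3–15.

Javanmard, A. and Montanari, A. (2014), "Confidence intervals and hypothesis testing for high-dimensional regression," *Journal of Machine Learning Research*, 15, 2869–2909.

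Juditsky, A. and Nemirovski, A. (2011), "Accuracy guarantees for $\ell_1$-recovery," *IEEE Transactions on Information Theory*, 57, 7818–7839.

Karppa, M., Kaski, P., and Kohonen, J. (2018), "A faster subquadratic algorithm for finding outlier correlations," *ACM Transactions on Algorithms*, 14, Article 31.

Lee, S. and Jung, S., "Debiased group lasso for multiple compositional data," Supplementary Material.

Mitra, R. and Zhang, C.-H. (2016), "The benefit of group sparsity in group inference with de-biased scaled group Lasso," *Electronic Journal of Statistics*, 10, 1829–1873.

Shi, P., Zhang, A., and Li, H. (2016), "Regression analysis for microbiome compositional data," *The Annals of Applied Statistics*, 10, 1019–1040.

Spielman, D. A. and Teng, S.-H. (2013), "A local clustering algorithm for massive graphs and its application to nearly linear time graph partitioning," *SIAM Journal on Computing*, 42, 1–26.

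Valiant, G. (2015), "Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem," *Journal of the ACM*, 62, Article 13.

Valiant, L. G. (1988), "Functionality in neural nets," in *First Workshop on Computational Learning Theory*.

van de Geer, S., Bühlmann, P., Ritov, Y., and Dezeure, R. (2014), "On asymptotically optimal confidence regions and tests for high-dimensional models," *The Annals of Statistics*, 42, 1166–1202.

Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. (2024), "New bounds for matrix multiplication: from alpha to omega," in *ACM-SIAM Symposium on Discrete Algorithms*.

Vershynin, R. (2012), "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, 210–268.

Xie, J. and Huang, D. (2026), "Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers," arXiv:2605.21360.

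Zhang, C.-H. and Zhang, S. S. (2014), "Confidence intervals for low dimensional parameters in high dimensional linear models," *Journal of the Royal Statistical Society: Series B*, 76, 217–242.
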